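\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\newappendix}[2]{\section*{Appendix #1. #2}%
  \setcounter{thm}{0}\setcounter{equation}{0}%
  \renewcommand{\thethm}{#1.\arabic{thm}}%
  \renewcommand{\theequation}{#1.\arabic{equation}}}

\begin{document}

\begin{frontmatter}

\title{Maximum entropy plateaus of the expectation-maximization algorithm
for controlled branching processes}
\author{Claude}
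\date{Autonomous unpublished manuscript}

\begin{abstract}
When the family tree of a controlled branching process is hidden, its
offspring law can be fitted by an expectation-maximization algorithm. The
question considered here is what this algorithm returns, in a large
population, after a given number of iterations. It is shown to fit the moments
one at a time, on separated time scales that are explicit functions of the
sample. Between the $j$-th scale and the next, it rests at the law closest in
relative entropy to its starting value among those with the correct first $j$
moments. From a uniform start this is a maximum entropy law. The passage
between two plateaus obeys a scalar differential equation, and the motion
after the last plateau is the gradient flow of a random limiting likelihood.
The results hold almost surely, from every interior starting value, for
offspring laws with finite support. The control is arbitrary if progenitors
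are counted, and binomial, Poisson or negative binomial if only generation
sizes are. For $n$ generations of a supercritical process with growth rate
$\tau_m$, fitting the variance takes of order $\tau_m^n/n$ iterations, and all
the remaining parameters of the starting value survive $o(\tau_m^n)$
iterations.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In a controlled branching process (CBP), a control mechanism decides how many
individuals of each generation reproduce. These progenitors then have children
independently, according to a common offspring law. Random control goes back
to \citet{Yanev}, and can represent migration, predation or harvesting. Since
field data seldom record who descends from whom, \citet{GMP} proposed two
expectation-maximization (EM) algorithms for the offspring law. One uses the
numbers of individuals and of progenitors, and the other uses the numbers of
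individuals alone. In their simulation the first was insensitive to its
starting value and the second was not.

The limits of estimation from such samples are known in the supercritical
case. Essentially only means and variances can be estimated consistently, as
shown by \citet{Lockhart} for the Bienaym\'e--Galton--Watson process and by
\citet{BHK} for CBPs. The algorithms nevertheless return a whole probability
distribution, and these results do not say which one. Nor does the general
theory of EM. It gives convergence to stationary points for a fixed sample
\citep{Wu}, a local rate equal to the fraction of missing information
\citep{DLR}, and guarantees inside a region of contraction \citep{BWY}. In a
growing population the fraction of missing information tends to one in every
direction except that of the mean.

Our aim is to determine the trajectory of both algorithms. Suppose that
generation $l$ has $N_l$ progenitors, where $N_l\to\infty$, and let
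\[
T_j=\sum_{l<n}N_l\Big/\sum_{l<n}N_l^{2-j}.
\]
We prove that, if $T_j\ll t\ll T_{j+1}$, the $t$-th iterate of the first
algorithm is asymptotically
\begin{equation}\label{eq:tilt}
p_k\ \propto\ p_k^{(0)}\exp(\beta_1k+\dots+\beta_jk^j),
\end{equation}
where $p^{(0)}$ is the starting value and $\beta_1,\dots,\beta_j$ make the
first $j$ moments correct. The algorithm thus acts as a maximum entropy method
of moments, in which the number of iterations selects the number of moments.
We also find the limiting path between these plateaus and after the last of
them. No regularity of the control or of the growth is required. The same
theorems cover the second algorithm for the three control laws singled out by
\citet{GMP}.

The closest earlier work concerns Gaussian mixtures with a low signal-to-noise
ratio. \citet{FSWW} and \citet{KB} expanded the log-likelihood into a
hierarchy of moment discrepancies, and the latter authors pointed out that
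local search should then try to match moments in order. \citet{BHB} proved,
for multi-reference alignment, that the population EM algorithm has two phases
near the true parameter and is slow to forget its initial value. The results
below are global, concern the sample algorithm, allow any number of time
scales, and identify both the point selected on each set of matched moments
and the path between these points. We know of no earlier description of this
kind for an EM algorithm.

Several of our tools are borrowed. The case $j=1$ of \eqref{eq:tilt} is a form
of the Gibbs conditioning principle \citep{VCC}. That an iteration confined to
an exponential family selects an entropy projection is the mechanism of
iterative scaling \citep{DR,Csiszar} and of the implicit bias of mirror
descent \citep{GLSS}. The view of EM as mirror descent is developed by
\citet{KKS}, and our Lyapunov function is the usual one for that method
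\citep{BT}. Here, however, the iterates are not confined to the family
\eqref{eq:tilt}. The main work is to show that they stay near it for as long
as $t=o(T_{j+1})$.

Section \ref{sec:model} puts the two algorithms in a common form. Section
\ref{sec:main} states the main theorems, and Section \ref{sec:cons} draws
their consequences for estimation. Section \ref{sec:example} revisits the
example of \citet{GMP}, and Section \ref{sec:concl} concludes. The longer
proofs are collected in Appendices A, B and C.

\section{The Probability Model}\label{sec:model}

A CBP starts from a fixed $Z_0$ and evolves by
\[
Z_{l+1}=\sum_{i=1}^{\phi_l(Z_l)}X_{li},\qquad l\ge0.
\]
The $X_{li}$ are independent with common law $p$. The control processes
$\phi_l(\cdot)$ take non-negative integer values, and are independent of each
other and of the $X_{li}$. We assume that $p$ is concentrated on
$\{0,\dots,s\}$, where $s\ge2$ is the bound on family size given to the
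algorithm. This bound need not be sharp. Let $Z_l(k)$ count the progenitors of
generation $l$ with $k$ children, and let $E_t$ denote conditional expectation
given the sample, computed with the $t$-th iterate. The two algorithms of
\citet{GMP} are as follows.

\medskip\noindent
\emph{Scheme A.} The sample $\overline{\mathcal Z}_n$ consists of
$Z_0,\dots,Z_n$ and $\phi_l(Z_l)$, $l<n$. The control is arbitrary, and
\[
p^{(t+1)}_k=\sum_{l<n}E_t[Z_l(k)]\Big/\sum_{l<n}\phi_l(Z_l),\qquad 0\le k\le s.
\]
In this scheme we put $N_l=\phi_l(Z_l)$, $\gamma=1$ and $\nu_k=p_k$.

\medskip\noindent
\emph{Scheme B.} The sample is $\mathcal Z_n=\{Z_0,\dots,Z_n\}$. The variable
$\phi_l(z)$ has generating function $(A(\theta x)/A(\theta))^z$, where
$A(x)=(1+\gamma x)^{1/\gamma}$. The values $\gamma=1,0,-1$ give binomial,
Poisson and negative binomial control, all formulas being read as limits when
$\gamma=0$. With $\mu(\theta)=\theta/(1+\gamma\theta)$, the iteration is
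\[
\mu(\theta^{(t+1)})\,p^{(t+1)}_k=\sum_{l<n}E_t[Z_l(k)]\Big/\sum_{l<n}Z_l,
\qquad 0\le k\le s.
\]
In this scheme we put $N_l=Z_l$ and $\nu_k=\mu(\theta)p_k$.

\medskip
In both schemes let $\nu=(\nu_1,\dots,\nu_s)$ and $\nu_+=\nu_1+\dots+\nu_s$.
Given the past and $N_l$, the variable $Z_{l+1}$ has generating function
$H_\nu^{N_l}$, where
\[
H_\nu(x)=\Big(1+\gamma\sum_{k=1}^s\nu_k(x^k-1)\Big)^{1/\gamma}.
\]
If $f_{N,\nu}(z)$ is the coefficient of $x^z$ in $H_\nu^N$, the relevant
log-likelihood is $\ell_n(\nu)=\sum_{l<n}\log f_{N_l,\nu}(Z_{l+1})$.
Generations with $N_l=0$ are omitted from all sums. Starting values are taken
in
\[
\V=\{\nu\in(0,\infty)^s:\gamma\nu_+<1\}.
\]
The true value $\nu^*$ may lie on the boundary of $\V$, and a star marks any
quantity evaluated at it.

Let $e_r=(k^r)_{1\le k\le s}$ and
$L_j=\operatorname{span}\{e_1,\dots,e_j\}$, with $L_0=\{0\}$. Write
$M_r(\nu)=e_r\cdot\nu$, and let $\kappa_r(\nu)$ be the $r$-th cumulant of
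$H_\nu$. The difference $\kappa_r-M_r$ is a polynomial in $M_1,\dots,M_{r-1}$.
Hence $\nu\mapsto(\kappa_1,\dots,\kappa_s)$ is a polynomial bijection of
$\R^s$ with polynomial inverse, and
\begin{equation}\label{eq:triang}
\nabla\kappa_r\in e_r+L_{r-1}.
\end{equation}
The set on which the first $j$ moments, or equivalently the first $j$
cumulants, are correct is
\[
\F_j=\{\nu\in\V:M_r(\nu)=M_r^*,\ 1\le r\le j\}.
\]
It is non-empty if $p$ has at least $j+1$ support points. Indeed, one can add
a small mass everywhere and restore the moments on the support of $p$ by
solving a Vandermonde system.

We shall also use
\begin{gather*}
\psi_k(\nu)=\log\frac{\nu_k}{1-\gamma\nu_+},\qquad
\Sigma(\nu)=\operatorname{diag}(\nu)-\gamma\nu\nu^{\top},\\
\KL(\pi,\nu)=\sum_{k=1}^s\pi_k\log\frac{\pi_k}{\nu_k}
+\frac{1-\gamma\pi_+}{\gamma}\log\frac{1-\gamma\pi_+}{1-\gamma\nu_+}.
\end{gather*}
These are the natural parameter, the covariance matrix and the
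Kullback--Leibler divergence of the hidden counts $(Z_l(k))_{k\ge1}$ when
$N_l=1$.

\begin{prop}\label{prop:basic}
\begin{enumerate}
\item[(i)] In both schemes, one iteration maps $\nu\in\V$ to
\[
\nu'=\nu+\Big(\sum_{l<n}N_l\Big)^{-1}\Sigma(\nu)\nabla\ell_n(\nu).
\]
The point $\nu'$ depends only on $\psi(\nu)$ modulo $L_1$, and
$\kappa_1(\nu')$ equals $\hk_1:=\sum_{l<n}Z_{l+1}/\sum_{l<n}N_l$.
\item[(ii)] Let $1\le j\le s$ and $\F_j\ne\emptyset$. For each $b\in\R^s$,
exactly one $y\in\F_j$ satisfies $\psi(y)\in b+L_j$, and it depends smoothly
on $b$. When $b=\psi(\nu)$, it minimizes $\KL(\cdot,\nu)$ over $\F_j$.
\end{enumerate}
\end{prop}

Appendix A contains the proof. We denote the minimizer in (ii) by
$\Pi_j(\nu)$. In Scheme A, $\Pi_j(\nu^{(0)})$ is the law \eqref{eq:tilt}. If
$p^{(0)}$ is uniform, it is the law of maximum entropy on $\{0,\dots,s\}$ with
the true first $j$ moments.

\section{Asymptotic Behaviour of the EM Iterates}\label{sec:main}

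Let $\nu_n^{(t)}$ be the $t$-th iterate, started at $\nu^{(0)}$ and computed
from $n$ generations. For $j\ge1$ define
\[
I_j=\sum_{l<n}N_l^{2-j},\qquad T_j=\frac{I_1}{I_j},\qquad
\D_j=\Big\{N_l\to\infty,\ \sum_lN_l^{2-j}=\infty\Big\}.
\]
Thus $\D_1=\D_2=\{N_l\to\infty\}$. On $\D_j$ we have $I_{r+1}/I_r\to0$ for
$r\le j$, so that $1=T_1\ll T_2\ll\dots\ll T_{j+1}$. Limits are taken as
$n\to\infty$, and numbers of iterations may depend on the data.

\subsection{The plateaus}

\begin{thm}\label{thm:plateau}
Let $1\le j\le s$, and let $p$ have at least $j+1$ support points. Almost
surely on $\D_j$, the following statements hold uniformly for $\nu^{(0)}$ in
compact subsets of $\V$, whenever $1\le t_n^-\le t_n^+$ and
$t_n^+/T_{j+1}\to0$.
\begin{enumerate}
\item[(i)] For large $n$, the iterates $\nu_n^{(t)}$, $t\le t_n^+$, lie in a
fixed compact subset of $\V$, and
\[
\max_{t\le t_n^+}\
\operatorname{dist}\big(\psi(\nu_n^{(t)})-\psi(\nu^{(0)}),\,L_j\big)\to0.
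\]
\item[(ii)] If $j=1$, or if $t_n^-/T_j\to\infty$, then
\[
\sup_{t_n^-\le t\le t_n^+}\big\|\nu_n^{(t)}-\Pi_j(\nu^{(0)})\big\|\to0.
\]
\item[(iii)] If $j=s$, then $\Pi_s(\nu^{(0)})=\nu^*$, and (ii) also holds with
$t_n^+=\infty$.
\end{enumerate}
\end{thm}

This theorem and the next two are proved in Appendix C.

\begin{remark}
\begin{enumerate}
\item[(i)] On $\D_s$ the algorithm run to convergence is strongly consistent
from every starting value. Unimodality of the likelihood is not needed.
\item[(ii)] Exponential growth gives two plateaus. At most linear growth, in
the sense that $E[N_l]=O(l)$, gives $\D_3=\D_2$ almost surely. Indeed,
$\sum_{n\le l<2n}N_l^{-1}\ge n^2/\sum_{l<2n}N_l$ for large $n$ on $\D_2$. By
Markov's inequality the right side cannot tend to zero on an event of positive
probability.
\item[(iii)] All $s$ plateaus can occur. Let $m$ be the offspring mean and
$k(z)$ an element of $\{1,2,4,\dots\}$ nearest to $z/m$. Let $\phi_l(z)$ equal
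$2k(z)$ with probability $k(z)^{-s}$, and $k(z)$ otherwise. From a large level
$k$, the number of progenitors moves to $2k$ with probability about $k^{-s}$,
and to any other level with exponentially small probability. For large $Z_0$
it therefore climbs for ever with positive probability, spending a time of
order $k^s$ at level $k$. Hence $P[\D_s]>0$ in Scheme A.
\end{enumerate}
\end{remark}

\subsection{The passage between two plateaus}

Let $j\ge2$. For $\beta\in\R$, let $y_\beta$ be the point of $\F_{j-1}$ with
$\psi(y_\beta)\in\psi(\nu^{(0)})+\beta e_j+L_{j-1}$. In Scheme A this is the
law \eqref{eq:tilt} with $\beta_j=\beta$ and the first $j-1$ moments correct.

\begin{thm}\label{thm:transition}
Let $2\le j\le s$, and let $p$ have at least $j+1$ support points. Almost
surely on $\D_j$, for every $\nu^{(0)}\in\V$,
\[
\nu_n^{(\lceil xT_j\rceil)}\to y_{\beta(x)}
\]
locally uniformly in $x\in(0,\infty)$, where
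\begin{equation}\label{eq:ode}
\frac{d\beta}{dx}=\frac{M_j^*-M_j(y_\beta)}{j!\,\kappa_2(y_\beta)^j},
\qquad\beta(0)=0.
\end{equation}
The function $\beta$ is monotone, and $y_{\beta(x)}$ runs from
$\Pi_{j-1}(\nu^{(0)})$ at $x=0$ to $\Pi_j(\nu^{(0)})$ as $x\to\infty$.
\end{thm}

In particular, $T_j$ is the exact order of the number of iterations needed to
fit the $j$-th moment, unless $\Pi_{j-1}(\nu^{(0)})$ already has that moment
right.

\subsection{The motion after the last plateau}

On $\D_j\setminus\D_{j+1}$ the sum $I_{j+1}$ is bounded, so all the remaining
time scales are of order $I_1$. Let $\pr_j$ be the orthogonal projection onto
$L_j^\perp$, which is the tangent space of $\F_j$.

\begin{thm}\label{thm:last}
Let $2\le j<s$, let $p$ have at least $j+1$ support points, and fix
$\pi\in\F_j$. Almost surely on $\D_j\setminus\D_{j+1}$, the functions
$\ell_n-\ell_n(\pi)$ converge locally uniformly on $\F_j$ to a random function
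$\ell_\infty$ of class $C^2$. Moreover, for every $\nu^{(0)}\in\V$,
\[
\nu_n^{(\lceil xI_1\rceil)}\to y(x)
\]
locally uniformly in $x\in(0,x_{\max})$, where $y:[0,x_{\max})\to\F_j$ is the
maximal solution of
\begin{equation}\label{eq:flow}
\frac{d}{dx}\pr_j\psi(y)=\nabla\ell_\infty(y),\qquad y(0)=\Pi_j(\nu^{(0)}).
\end{equation}
\end{thm}

Equation \eqref{eq:flow} is the gradient flow of $\ell_\infty$ on $\F_j$ for
the metric $\Sigma^{-1}$, the Fisher information of the hidden counts. This is
the first stage at which the limiting path depends on the observed trajectory.

\section{Consequences for Estimation}\label{sec:cons}

\subsection{The sample of generation sizes}

In Scheme B the pair $(p,\theta)$ has one more dimension than $\nu$, and the
likelihood depends on $\nu$ alone. The algorithm resolves this ambiguity by an
exact conservation law, established in Appendix A.

\begin{prop}\label{prop:conserved}
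In Scheme B, $\theta^{(t)}p_0^{(t)}=\theta^{(0)}p_0^{(0)}$ for every sample,
as long as $\theta^{(t)}$ is positive and finite. Consequently
\[
\theta^{(t)}p_k^{(t)}=\theta^{(0)}p_k^{(0)}
\exp\big(\psi_k(\nu_n^{(t)})-\psi_k(\nu^{(0)})\big),\qquad1\le k\le s.
\]
\end{prop}

Section \ref{sec:main} therefore describes the iterates of both $p$ and
$\theta$. On the $j$-th plateau,
$\theta p_k=\theta^{(0)}p_k^{(0)}\exp(\beta_1k+\dots+\beta_jk^j)$ for
$0\le k\le s$. The proposition also explains why \citet{GMP} found this
algorithm sensitive to its starting value. Runs with different values of
$\theta^{(0)}p_0^{(0)}$ must end at different points, and the likelihood
carries no information on which value is right.

\subsection{Supercritical processes}

Under the growth conditions of \citet[Section 3.1]{GMP}, one has
$N_l\asymp\tau_m^l$ almost surely on $\{Z_n\to\infty\}$, where $\tau_m>1$ is
the asymptotic mean growth rate. Then $T_2\asymp\tau_m^n/n$ and
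$T_3\asymp I_1\asymp\tau_m^n$. Their algorithms stop when no parameter changes
by more than a given tolerance.

\begin{cor}\label{cor:super}
Let $p$ have at least three support points. In either scheme, the following
hold almost surely on the event that $N_l\asymp\tau_m^l$, where $\tau_m>1$.
\begin{enumerate}
\item[(i)] For any fixed tolerance and all large $n$, the algorithm stops
after at most two iterations. Its output tends to $\Pi_1(\nu^{(0)})$.
\item[(ii)] If $\tau_m^n/n\ll t_n\ll\tau_m^n$, then
$\nu_n^{(t_n)}\to\Pi_2(\nu^{(0)})$.
\item[(iii)] Let $s\ge3$, and let $\widehat\nu_n$ be any estimator, for
instance a maximum likelihood estimator. The starting values for which
$\nu_n^{(t_n)}-\widehat\nu_n\to0$ for some $t_n=o(\tau_m^n)$ form a Lebesgue
null set.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem \ref{thm:plateau}(ii), both $\nu_n^{(1)}$ and $\nu_n^{(2)}$ tend to
$\Pi_1(\nu^{(0)})$. In Scheme B the pair $(p,\theta)$ is a continuous function
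of $\nu$ by Proposition \ref{prop:conserved}. In Scheme A a control parameter,
if one is fitted, does not change after the first iteration. This gives (i).
Part (ii) is the case $j=2$ of the same theorem. For a starting value as in
(iii), Theorem \ref{thm:plateau}(i) gives
$\pr_2\psi(\nu^{(0)})=\lim_n\pr_2\psi(\widehat\nu_n)$. All such values
therefore lie on one two-dimensional surface.
\end{proof}

\section{Example}\label{sec:example}

The simulation of \citet{GMP} has $s=3$, binomial control with $\theta=1.5$,
and $p=(0.1084,0.2709,0.3386,0.2822)$, with mean $1.79$ and variance $0.94$.
We evaluate the limits above for this model.

Consider Scheme A with a uniform start. The first plateau is approximately
$p_k\propto1.27^k$, whose variance is $1.19$. With any fixed tolerance, the
reported variance thus tends to $1.19$ as the number of generations grows. The
effect does not show in the published sample, where $I_1=1266$ is small
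compared with the reciprocal of the tolerance $10^{-6}$.

By Theorem \ref{thm:plateau}(i), the ratio $p_1^3p_3/(p_0p_2^3)$
asymptotically keeps its initial value during $o(\tau_m^n)$ iterations. For
the uniform start this value is $1$, and the second plateau is approximately
$(0.11,0.26,0.35,0.28)$. It is near $p$ only because $p$ happens to be near a
maximum entropy law. The law $p+0.1\,(-1,3,-3,1)\approx(0.01,0.57,0.04,0.38)$
has the same mean and variance as $p$. An algorithm started there makes no
visible move in $o(\tau_m^n)$ iterations.

For Scheme B the published estimates are $p_0=0.1299$ and
$\mu(\theta)=0.6579$, which give $\theta p_0=0.250$. By Proposition
\ref{prop:conserved} this number comes from the starting value. It is the
value for a uniform offspring law with binomial probability $1/2$, whereas the
true value is $0.163$.

\section{Concluding Remarks}\label{sec:concl}

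In a large population the EM algorithms for a CBP pass through the entropy
projections $\Pi_1,\Pi_2,\dots$ of their starting value, at times that can be
read off the sample. In the supercritical case there are two plateaus,
matching the two moments that can be estimated consistently. Everything else
in the fitted law comes from the starting value, unless the number of
iterations is comparable with the total size $I_1$ of the hidden sample. A
stopping tolerance should accordingly decrease as the population grows, and
must be small compared with $1/T_2$ if even the variance is to be fitted.

Our results do not cover unbounded family sizes, or other power series
controls in Scheme B. Outside $\D_s$, they also leave open the behaviour after
a number of iterations much larger than $I_1$.

\newappendix{A}{Proofs of Propositions \ref{prop:basic} and
\ref{prop:conserved}}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
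(i) Let $Y=(\sum_{l<n}Z_l(k))_{1\le k\le s}$. In both schemes
$\nu'=E_\nu[Y\mid\text{sample}]/I_1$. Given $N_l=N$, the vector
$(Z_l(k))_{1\le k\le s}$ has generating function
$(1+\gamma\sum_k\nu_k(x_k-1))^{N/\gamma}$. These laws form an exponential
family with natural parameter $\psi(\nu)$, mean $N\nu$ and covariance
$N\Sigma(\nu)$. Differentiating the observed likelihood gives Fisher's
identity
\begin{equation}\label{eq:fisher}
\Sigma(\nu)\nabla\ell_n(\nu)=\nabla_\psi\ell_n
=E_\nu[Y\mid\text{sample}]-I_1\nu.
\end{equation}
The other two claims hold because $e_1\cdot Y=\sum_{l<n}Z_{l+1}$ is observed.

(ii) The derivative of $\psi$ is the positive definite matrix $\Sigma^{-1}$,
and $\V$ is convex. Hence
\begin{equation}\label{eq:mono}
(y-\tilde y)\cdot(\psi(y)-\psi(\tilde y))>0\qquad\text{for }y\ne\tilde y.
\end{equation}
It follows that $\Gamma_j=(M_1,\dots,M_j,\pr_j\psi)$ is injective. Its
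derivative is invertible, since $v\perp L_j$ and $\Sigma^{-1}v\in L_j$ force
$v=0$. So $\Gamma_j$ is a diffeomorphism onto an open set, which gives
uniqueness and smoothness.

Next, the sublevel sets of $\KL(\pi,\cdot)$ are compact in $\V$, uniformly for
$\pi$ in compact subsets of $\V$. This is clear for $\gamma=1$ and $\gamma=0$.
For $\gamma=-1$, note that $\KL(\pi,\nu)$ is $1+\pi_+$ times the relative
entropy of $(1,\pi)/(1+\pi_+)$ with respect to $(1,\nu)/(1+\nu_+)$.

The range of $\psi$ is $\R^s$ if $\gamma\ge0$, and $\{\sum_ke^{\psi_k}<1\}$ if
$\gamma=-1$. It meets $b+L_j$, as one sees by subtracting a large multiple of
$e_1$. Fix $\pi\in\F_j$, and let $y$ minimize $\KL(\pi,\cdot)$ subject to
$\psi(y)\in b+L_j$. The gradient of this function with respect to $\psi$ is
$y-\pi$. So $y-\pi\perp L_j$, that is, $y\in\F_j$. Finally, $\KL(\cdot,\nu)$
is convex with gradient $\psi(\cdot)-\psi(\nu)$. When $b=\psi(\nu)$, this
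gradient is normal to $\F_j$ at $y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conserved}]
Put $u_k=\theta p_k$ and $U(x)=\sum_{k=0}^su_kx^k$. If $u_0=0$ it stays zero,
so let $u_0>0$. Let $c_l(u)$ be the coefficient of $x^{Z_{l+1}}$ in
$A(U(x))^{Z_l}$. The conditional mean of $Z_l(k)$ is
$u_k\,\partial\log c_l/\partial u_k$. The identity $A(x)=(1+\gamma x)A'(x)$
gives
\[
Z_l\,c_l=\frac{\partial c_l}{\partial u_0}
+\gamma\sum_{k=0}^su_k\frac{\partial c_l}{\partial u_k}.
\]
Divide by $c_l$, sum over $l<n$ and divide by $I_1$. Writing
$(\tilde p,\tilde\theta)$ for the next iterate, we obtain
$1=\mu(\tilde\theta)\tilde p_0/u_0+\gamma\mu(\tilde\theta)$. This says
$\tilde\theta\tilde p_0=u_0$. The second claim follows from
$e^{\psi_k}=u_k/(1+\gamma u_0)$.
\end{proof}

\newappendix{B}{Estimates for the Score}

Let $\eta_l=(Z_{l+1}-\kappa_1^*N_l)/\sqrt{N_l}$, and let $E^*$ denote the true
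conditional expectation given the past and $N_l$. Under $E^*$ the variable
$\eta_l$ is centred and has cumulants $N_l^{1-r/2}\kappa_r^*$, $r\ge2$. In
particular each of its moments is bounded uniformly in $N_l$. Throughout, $C$
and $c$ are positive constants that may change from line to line.

\begin{lem}\label{lem:fluct}
Almost surely on $\{N_l\to\infty\}$, for all integers $r\ge2$, all polynomials
$P$ and all $q>0$:
\begin{enumerate}
\item[(i)] $\max_{l<n}|\eta_l|=O(\log n)$ and
$\sqrt{I_1}\,|\hk_1-\kappa_1^*|=O(\log n)$;
\item[(ii)] $\sum_{l<n}N_l^{1-r/2}\big(P(\eta_l)-E^*P(\eta_l)\big)
=O\big(\sqrt{I_r}\log(e+I_r)\big)$, and this sum converges if $I_r$ is
bounded;
\item[(iii)] $\sum_{l<n}N_l^{2-r}(1+|\eta_l|)^q=O(I_r)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Choose $\lambda_0>0$ such that
$\log H_{\nu^*}(e^\lambda)-\lambda\kappa_1^*\le C\lambda^2$ for
$|\lambda|\le\lambda_0$. For $k<n$ with $N_k\ge1$, put
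$U_{k,n}=\sum_{l=k}^{n-1}\sqrt{N_l}\,\eta_l$ and
$B_{k,n}=\sum_{l=k}^{n-1}N_l$. Let $\lambda=\pm\lambda_0(vN_k)^{-1/2}$, where
$v\in\{1,\dots,n^3\}$. This $\lambda$ is known before generation $k$
reproduces, so $\exp(\lambda U_{k,n}-C\lambda^2B_{k,n})$ has expectation at
most one. There are at most $2n^4$ such variables for each $n$. By Markov's
inequality and the Borel--Cantelli lemma, they are all at most $n^6$ for large
$n$. Taking $v=\lceil B_{k,n}/N_k\rceil$ yields
\[
|U_{k,n}|\le C\sqrt{B_{k,n}}\,\log n\qquad\text{whenever }B_{k,n}\le n^3N_k.
\]
The choice $k=n-1$ gives the first claim. For the second, take the first $k$
with $N_k\ge I_1/n^3$. The bound applies to $U_{k,n}$, and the earlier
generations contribute at most $Cn\sqrt{I_1/n^3}\log n$.

(ii) It suffices to treat monomials. Divide the $l$-th term by
$\sqrt{I_r}\log(e+I_r)$, evaluated at $n=l+1$. The resulting martingale
differences have summable conditional variances, by comparison with
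$\int dx/(x\log^2(e+x))$. A square integrable martingale converges almost
surely where its conditional variances are summable \citep[Chapter 2]{HH}.
Kronecker's lemma gives the bound when $I_r\to\infty$. When $I_r$ is bounded,
the same theorem applies to the original sum.

(iii) Apply (ii) with $2r-2\ge r$ in place of $r$, and with $P$ a large even
power.
\end{proof}

We now use $\kappa_1,\dots,\kappa_s$ as coordinates on $\V$, and write
$u_{N,i}(\nu,z)=\partial\log f_{N,\nu}(z)/\partial\kappa_i$. The next lemma is
a saddlepoint expansion in the manner of \citet{Daniels}, with a remainder
bound valid for every $z$. Let $\mathrm{He}_i$ be the monic Hermite
polynomials, and fix $a_0=6s+4$.

\begin{lem}\label{lem:expansion}
Let $2\le i\le s$ and $\xi=(z-N\kappa_1)/\sqrt N$. There are polynomials
$P_{i,a}$, whose coefficients are smooth functions of $\nu\in\V$, such that
\begin{gather*}
N^{i/2-1}u_{N,i}(\nu,z)=Q(\xi)+\rho,\qquad
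Q=\sum_{0\le a<a_0}N^{-a/2}P_{i,a},\\
P_{i,0}(\xi)=\frac{\mathrm{He}_i(\xi/\sqrt{\kappa_2})}{i!\,\kappa_2^{i/2}},
\qquad|\rho|\le CN^{-a_0/2}(1+|\xi|)^C.
\end{gather*}
The bound holds for all $N\ge1$ and all $z$ in the support of $f_{N,\nu}$,
uniformly for $\nu$ in compact subsets of $\V$.
\end{lem}

\begin{proof}
By \eqref{eq:fisher} for one generation, $|u_{N,i}|\le C(N+z)\le CN(1+|\xi|)$.
So the bound is trivial, for large $C$, if $N$ is bounded or $|\xi|>N^{1/10}$.
Assume that $N$ is large and $|\xi|\le N^{1/10}$. By Cauchy's formula,
\[
f_{N,\nu}(z)=\frac1{2\pi}\int_{-\pi}^{\pi}H_\nu(e^w)^Ne^{-zw}\,d\alpha,
\qquad w=\lambda+\sqrt{-1}\,\alpha,
\]
for small real $\lambda$. Differentiate under the integral with respect to
$\kappa_i$, and then choose $\lambda=\xi/(\kappa_2\sqrt N)$ in both integrals.
Put $\varepsilon=N^{-1/2}$, $\alpha=\varepsilon y$ and
$\zeta=\xi/\kappa_2+\sqrt{-1}\,y$, so that $w=\varepsilon\zeta$. For
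$|y|\le N^{1/10}$,
\begin{align*}
N\log H_\nu(e^w)-zw&=-\frac{\xi^2}{2\kappa_2}-\frac{\kappa_2y^2}{2}
+\sum_{r\ge3}\varepsilon^{r-2}\kappa_r\frac{\zeta^r}{r!},\\
N\frac{\partial}{\partial\kappa_i}\log H_\nu(e^w)
&=N^{1-i/2}\Big(\frac{\zeta^i}{i!}+\sum_{r>s}\varepsilon^{r-i}
\frac{\partial\kappa_r}{\partial\kappa_i}\frac{\zeta^r}{r!}\Big).
\end{align*}
The first series is $O(\varepsilon|\zeta|^3)=O(N^{-1/5})$. The coefficients of
$1$ and $x$ in $H_\nu$ are bounded below, so
$|H_\nu(e^w)|\le H_\nu(e^\lambda)e^{-c\alpha^2}$ for $|\alpha|\le\pi$. Hence,
after removing the common factor $\varepsilon e^{-\xi^2/(2\kappa_2)}$, the
range $|y|>N^{1/10}$ contributes $O(e^{-cN^{1/5}})$ to both integrals.

On the disc $|\varepsilon|\le c(1+|\zeta|)^{-3}$, both series are analytic in
$\varepsilon$. The first is bounded there, and the second is
$O((1+|\zeta|)^i)$. By Cauchy's estimates, each integrand is
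$e^{-\kappa_2y^2/2}$ times a polynomial in $\varepsilon$ and $\zeta$, up to an
error $O(e^{-\kappa_2y^2/2}\varepsilon^{a_0}(1+|\zeta|)^C)$. Integration in
$y$ gives two expansions in powers of $\varepsilon$, with coefficients
polynomial in $\xi$ and remainders $O(\varepsilon^{a_0}(1+|\xi|)^C)$. The
integral for $f_{N,\nu}(z)$ is its Gaussian approximation times
$1+O(N^{-1/5})$, so we may divide the expansions. The leading term of the
quotient is the mean of $\zeta^i/i!$ when $y$ is centred normal with variance
$1/\kappa_2$. This is $P_{i,0}(\xi)$.
\end{proof}

For the rest of this appendix let $2\le j\le s$ and $\F_j\ne\emptyset$. Fix a
trajectory in $\D_j$ on which Lemma \ref{lem:fluct} holds, and a compact set
$K\subset\V$. Constants may depend on both, as may the sequences
$\epsilon_n\to0$, which can also change from line to line. Estimates are for
large $n$. Note that $I_2=n+O(1)$, that $I_r$ decreases in $r$, and that each
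$I_r$ is bounded away from zero.

By the Cauchy--Schwarz inequality, $I_{r+1}/I_r$ is non-decreasing in $r$. For
$1\le r\le j$ this gives
$I_{r+1}/I_r\le(I_{j+1}/I_r)^{1/(j+1-r)}\le CI_{j+1}I_r^{-1/j}$. Therefore,
for any fixed exponent $C$,
\begin{equation}\label{eq:logconvex}
\sqrt{I_{r+1}/I_r}\,\log^CI_r\le\epsilon_n\sqrt{I_{j+1}},\qquad1\le r\le j.
\end{equation}
This inequality is what makes growth assumptions unnecessary.

Put $c_i=1/(i!\,\kappa_2^i)$. For $2\le i\le j$, define
\[
W_i=\sum_{l<n}N_l^{1-i/2}\big(P^*_{i,0}(\eta_l)-E^*P^*_{i,0}(\eta_l)\big),
\qquad\hk_i=\kappa_i^*+\frac{W_i}{c_i^*I_i}.
\]
By Lemma \ref{lem:fluct}, $\sqrt{I_i}\,|\hk_i-\kappa_i^*|\le C\log I_i$, so
$\hk_i\to\kappa_i^*$. Finally, set
\[
S(\nu)=\sum_{i=2}^jI_i\big(\hk_i-\kappa_i(\nu)\big)^2,\qquad
R=\sqrt{S+I_{j+1}},\qquad G_{i,n}=\frac{\partial\ell_n}{\partial\kappa_i}.
\]

\begin{prop}\label{prop:score}
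Uniformly on $K_n=\{\nu\in K:\kappa_1(\nu)=\hk_1\}$,
\begin{equation}\label{eq:score1}
|G_{i,n}|\le C\sqrt{I_i}\,R,\qquad2\le i\le s,
\end{equation}
and, for $2\le i\le j$,
\begin{equation}\label{eq:score2}
\big|G_{i,n}-c_iI_i(\hk_i-\kappa_i)\big|\le
\sqrt{I_i}\Big(\epsilon_nR+C\sqrt{I_{j+1}}
+C\,\mathbf 1_{\{i\ge3\}}\frac{S}{\sqrt{I_2}}\Big).
\end{equation}
If $I_{j+1}$ is bounded and $j<i\le s$, then
\begin{equation}\label{eq:score3}
\lim_{n_0\to\infty}\limsup_{n\to\infty}\ \sup_{K_n}
\frac{|G_{i,n}-G_{i,n_0}|}{R}=0.
\end{equation}
\end{prop}

\begin{proof}
Fix $i\in\{2,\dots,s\}$, and call a term \emph{negligible} if it is bounded by
the right side of \eqref{eq:score2}. Let $\delta_r=\kappa_r^*-\kappa_r(\nu)$
and $d_l=\sqrt{N_l}\,\delta_1$. By Lemma \ref{lem:fluct} and the definition of
$S$, for $2\le r\le j$,
\begin{equation}\label{eq:deltas}
\sum_{l<n}d_l^2\le C\log^2n,\qquad
\sqrt{I_r}\,|\delta_r|\le\sqrt S+C\log I_r,\qquad
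|\delta_2|\log n\le\epsilon_nR.
\end{equation}
In generation $l$ the observed value of $\xi$ is $\eta_l+d_l$. Let $E_\nu$
denote expectation when $z$ has law $f_{N_l,\nu}$. The score has mean zero, so
$E_\nu Q(\xi)=-E_\nu\rho$. Consequently $G_{i,n}$ is the sum over $l<n$ of
$N_l^{1-i/2}$ times
\begin{multline*}
\big[Q(\eta_l)-E^*Q(\eta_l)\big]+\big[E^*Q(\eta_l)-E_\nu Q(\xi)\big]\\
+\big[Q(\eta_l+d_l)-Q(\eta_l)\big]+\big[\rho-E_\nu\rho\big].
\end{multline*}
We call the four resulting sums the noise, the drift, the shift and the
remainder.

\emph{The noise.} This is a finite linear combination, with coefficients
smooth in $\nu$, of sums as in Lemma \ref{lem:fluct}(ii) with $r\ge i$. If
$i>j$, it is $O(\sqrt{I_i}\log(e+I_{j+1}))$, which is negligible. If $i\le j$,
it equals
\[
c_iI_i(\hk_i-\kappa_i^*)+O\big(|\delta_2|\sqrt{I_i}\log n\big)
+O\big(\sqrt{I_{i+1}}\log I_i\big).
\]
The first error comes from exchanging $\kappa_2$ and $\kappa_2^*$ in $P_{i,0}$
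and in $c_i$, and the second from the terms of $Q$ with $a\ge1$. They are
negligible by \eqref{eq:deltas} and \eqref{eq:logconvex}.

\emph{The drift.} Put
$\omega_l=\sum_{r=2}^jN_l^{1-r/2}|\delta_r|+N_l^{(1-j)/2}$. Both $\eta_l$
under $E^*$ and $\xi$ under $E_\nu$ are centred. Their $r$-th cumulants differ
by $N_l^{1-r/2}\delta_r=O(\omega_l)$ for each $r\ge2$, and so their moments
differ by $O(\omega_l)$. The terms of $Q$ with $a\ge1$ thus contribute
$O(N_l^{-1/2}\omega_l)$. For $a=0$, use
$\sum_i\kappa_2^iP_{i,0}(\xi)v^i=\exp(v\xi-\kappa_2v^2/2)$. It shows that
$\kappa_2^i\big(E^*P_{i,0}(\eta_l)-E_\nu P_{i,0}(\xi)\big)$ is the coefficient
of $v^i$ in
\[
\exp\Big(\sum_{r\ge3}N_l^{1-r/2}\kappa_r\frac{v^r}{r!}\Big)
\Big\{\exp\Big(\sum_{r\ge2}N_l^{1-r/2}\delta_r\frac{v^r}{r!}\Big)-1\Big\}.
\]
This coefficient is $N_l^{1-i/2}\delta_i/i!$ plus products of two or more
factors, and there are no such products when $i=2$. In each product one factor
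is $O(\omega_l)$, and another is $O(|\delta_2|)$ or $O(N_l^{-1/2})$. Hence,
for every $\nu\in K$,
\begin{equation}\label{eq:drift}
E^*Q(\eta_l)-E_\nu Q(\xi)=c_iN_l^{1-i/2}\delta_i
+O\big(\omega_l(N_l^{-1/2}+\mathbf 1_{\{i\ge3\}}|\delta_2|)\big).
\end{equation}
By the Cauchy--Schwarz inequality, the drift differs from $c_iI_i\delta_i$ by
at most
\[
C\sqrt{I_i}\Big(\sum_{r=2}^j\sqrt{I_{r+1}}\,|\delta_r|+\sqrt{I_{j+1}}
+\mathbf 1_{\{i\ge3\}}|\delta_2|\sum_{r=2}^j\sqrt{I_r}\,|\delta_r|\Big).
\]
The first sum is at most $\epsilon_nR$, by \eqref{eq:deltas} and
\eqref{eq:logconvex}. The last term is at most
$C\,\mathbf 1_{\{i\ge3\}}(S+\log^2n)/\sqrt{I_2}$. So the difference is
negligible. If $i>j$, the term $c_iI_i\delta_i=O(I_i)$ is negligible too.

\emph{The shift.} We show that it is at most $\epsilon_n\sqrt{I_i}\,R$. Since
$\eta_l$ and $d_l$ are $O(\log n)$, and $N_l^{-1/2}d_l=\delta_1$,
\[
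Q(\eta_l+d_l)-Q(\eta_l)=d_lP'_{i,0}(\eta_l)
+O\big((d_l^2+|\delta_1|)\log^Cn\big).
\]
By \eqref{eq:logconvex} with $r=1$, we have
$\sqrt{I_2/I_1}\log^Cn\le\epsilon_nR$. Therefore
\begin{equation}\label{eq:shift}
\sum_{l<n}N_l^{1-i/2}|\delta_1|\log^Cn
\le C\sqrt{I_i}\sqrt{I_2/I_1}\,\log^Cn\le\epsilon_n\sqrt{I_i}\,R.
\end{equation}
If $i=2$, then $P'_{2,0}(\eta_l)=\eta_l/\kappa_2^2$ and
$\sum_ld_l\eta_l=-\sum_ld_l^2$. The other terms are thus
$O(\log^Cn)=o(\sqrt{I_2})$.

Let $i\ge3$. Then $\sum_lN_l^{1-i/2}d_l^2\le\delta_1^2\sqrt{I_1I_2}$, and
Lemma \ref{lem:fluct}(ii) with $r=i-1$ gives
\[
\sum_{l<n}N_l^{1-i/2}d_l\big(P'_{i,0}(\eta_l)-E^*P'_{i,0}(\eta_l)\big)
=O\big(|\delta_1|\sqrt{I_2}\log n\big).
\]
Both contributions are $O(\sqrt{I_2/I_1}\log^Cn)$. The polynomial $P'_{i,0}$
has mean zero under the centred normal law of variance $\kappa_2$, so
$E^*P'_{i,0}(\eta_l)=O(N_l^{-1/2}+|\delta_2|)$. The first part of this is
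covered by \eqref{eq:shift}. The second contributes
$O(|\delta_2|\sqrt{I_i}\log n)$, and \eqref{eq:deltas} applies.

\emph{The remainder.} By Lemma \ref{lem:expansion},
\[
|\rho-E_\nu\rho|\le CN_l^{-a_0/2}(1+|\eta_l|)^C+C|\delta_1|\log^Cn.
\]
The first part contributes $O(\sqrt{I_iI_{j+1}})$, by the Cauchy--Schwarz
inequality and Lemma \ref{lem:fluct}(iii). The second is covered by
\eqref{eq:shift}.

Adding the four sums proves \eqref{eq:score2}, and shows that $G_{i,n}$ is
negligible for $i>j$. Since $S\le CI_2$, the bound \eqref{eq:score1} follows.

For \eqref{eq:score3}, restrict the sums to $l\ge n_0$. The noise then
consists of tails of convergent series. The drift and the first part of the
remainder are at most $CR\,(\sum_{l\ge n_0}N_l^{2-i})^{1/2}$, by the same
estimates. For fixed $n_0$, the shift and the second part of the remainder are
at most $\epsilon_nR$.
\end{proof}

\newappendix{C}{Proofs of Theorems \ref{thm:plateau}, \ref{thm:transition} and
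\ref{thm:last}}

We keep the conventions of Appendix B and write $\nu^{(t)}$ for
$\nu_n^{(t)}$. Replace the starting value by the point with $\kappa_1=\hk_1$
and the same $\psi$ modulo $L_1$. By Proposition \ref{prop:basic}, this
changes neither the later iterates nor the projections. Since $\Gamma_1$ is a
diffeomorphism onto an open set, the new point exists for large $n$ and tends
to $\Pi_1(\nu^{(0)})$, uniformly on compact sets. All the iterates now have
$\kappa_1=\hk_1$.

\begin{proof}[Proof of Theorem \ref{thm:plateau}]
\emph{Step 1: one iteration.} For $\nu\in K_n$, write
\begin{equation}\label{eq:step}
\nu'=\nu+\Sigma(\nu)g,\qquad g=\frac1{I_1}\sum_{i=1}^sG_{i,n}\nabla\kappa_i.
\end{equation}
We have $e_1\cdot(\nu'-\nu)=0$, $\nabla\kappa_1=e_1$ and
$e_1^\top\Sigma e_1\ge c$. It follows that
$|G_{1,n}|\le C\max_{i\ge2}|G_{i,n}|$. For $i\ge2$, Lemmas \ref{lem:fluct} and
\ref{lem:expansion} give
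$|G_{i,n}|\le C\sum_{l<n}(1+|\eta_l|+|d_l|)^C\le CI_2$. Hence
$\|g\|\le C/T_2\to0$. The total displacement during $o(T_2)$ iterations
therefore tends to zero, which proves the theorem for $j=1$.

Now let $j\ge2$. By \eqref{eq:score1} and Taylor's formula,
\begin{equation}\label{eq:psistep}
\|g\|^2\le\frac{CI_2R^2}{I_1^2}\le\frac{\epsilon_nR^2}{I_1},\qquad
\psi(\nu')-\psi(\nu)=g+O(\|g\|^2).
\end{equation}

\emph{Step 2: a Lyapunov inequality.} Let $\pi=\Pi_j(\nu^{(0)})$. Define
$\pi_n$ by replacing the first $j$ cumulant coordinates of $\pi$ with
$\hk_1,\dots,\hk_j$. Then $\pi_n\to\pi$, and
\[
\KL(\pi_n,\nu')-\KL(\pi_n,\nu)=-(\pi_n-\nu)\cdot g+O(\|g\|^2).
\]
The product $\nabla\kappa_i\cdot(\pi_n-\nu)$ is zero for $i=1$ and bounded for
$i>j$. For $2\le i\le j$, the triangular relation between moments and
cumulants gives
\[
\big|\nabla\kappa_i\cdot(\pi_n-\nu)-(\hk_i-\kappa_i)\big|
\le C\sum_{2\le r<i}|\hk_r-\kappa_r|\le\epsilon_n\sqrt{S/I_i}.
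\]
Using \eqref{eq:score1}, we get
\[
I_1(\pi_n-\nu)\cdot g\ge\sum_{i=2}^jG_{i,n}(\hk_i-\kappa_i)
-\epsilon_nR^2-C\sqrt{I_{j+1}}\,R.
\]
Now insert \eqref{eq:score2}. Against its first two error terms, bound
$|\hk_i-\kappa_i|$ by $\sqrt{S/I_i}$. Against the third, bound it by a
constant, and recall that $I_i/I_2\to0$ for $i\ge3$. This yields
\[
I_1(\pi_n-\nu)\cdot g\ge cS-\epsilon_nR^2-C\sqrt{I_{j+1}}\,R
\ge\tfrac c2R^2-CI_{j+1}.
\]
The term $O(\|g\|^2)$ is absorbed by \eqref{eq:psistep}. Write
$R_t=R(\nu^{(t)})$. If $\nu^{(t_0)},\dots,\nu^{(t_1-1)}$ lie in $K$, summation
gives
\begin{equation}\label{eq:lyap}
\KL(\pi_n,\nu^{(t_1)})+\frac c{I_1}\sum_{t_0\le t<t_1}R_t^2
\le\KL(\pi_n,\nu^{(t_0)})+\frac{C(t_1-t_0)}{T_{j+1}}.
\end{equation}

\emph{Step 3: proof of (i).} Let $c_0$ bound $\KL(\pi_n,\nu^{(0)})$ for large
$n$ and all the starting values considered. Choose a compact $K$ containing
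all the corresponding sets $\{\KL(\pi_n,\cdot)\le c_0+1\}$. By
\eqref{eq:lyap} and induction, the iterates stay in $K$ up to time $t_n^+$,
and
\begin{equation}\label{eq:energy}
\sum_{t<t_n^+}R_t^2\le CI_1.
\end{equation}
By \eqref{eq:triang}, the terms of $g$ with $i\le j$ lie in $L_j$. So
\eqref{eq:score1}, \eqref{eq:psistep} and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_{t<t_n^+}\big\|\pr_j\big(\psi(\nu^{(t+1)})-\psi(\nu^{(t)})\big)\big\|
&\le\frac1{I_1}\sum_{t<t_n^+}\big(C\sqrt{I_{j+1}}\,R_t+\epsilon_nR_t^2\big)\\
&\le C\sqrt{t_n^+/T_{j+1}}+C\epsilon_n\to0.
\end{align*}

\emph{Step 4: proof of (ii).} By \eqref{eq:energy}, some $t_0<t_n^-$ satisfies
$R_{t_0}^2\le CI_1/t_n^-=o(I_j)$. The first $j$ cumulants of $\nu^{(t_0)}$
then tend to the true ones. Together with (i), this gives
$\Gamma_j(\nu^{(t_0)})-\Gamma_j(\pi)\to0$, and hence $\nu^{(t_0)}-\pi\to0$. By
\eqref{eq:lyap}, $\KL(\pi_n,\nu^{(t)})\to0$ uniformly for $t_0\le t\le t_n^+$.
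This proves (ii). Every estimate is uniform for $\nu^{(0)}$ in a compact set.

\emph{Step 5: proof of (iii).} Here $\F_s=\{\nu^*\}$. Enlarge the compact set
of starting values to contain a ball about $\nu^*$, and let
$v_n=\min(t_n^-,\lceil\sqrt{T_sT_{s+1}}\,\rceil)$. By (ii), the iterates with
$v_n\le t\le2v_n$ are within $\epsilon_n$ of $\nu^*$, for every start in this
set. Apply this repeatedly, restarting at times $v_n,2v_n,\dots$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:transition} and \ref{thm:last}]
Put $(h,T)=(j-1,T_j)$ for the first theorem and $(h,T)=(j,I_1)$ for the
second. In both cases $T\asymp T_{h+1}$ and $T=O(T_{j+1})$. By Proposition
\ref{prop:basic}, $b=\pr_h\psi$ maps $\F_h$ diffeomorphically onto
$L_h^\perp$, and $b\circ\Pi_h=b$. We compare the iteration with the Euler
scheme for an equation
\begin{equation}\label{eq:common}
\frac d{dx}b(y)=V(y),\qquad y\in\F_h,\qquad y(0)=\Pi_h(\nu^{(0)}).
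\end{equation}

\emph{Step 1: the field for Theorem \ref{thm:transition}.} Take
$V=c_j(\kappa_j^*-\kappa_j)\pr_he_j$. On $\F_{j-1}$ we have
$\kappa_j^*-\kappa_j=M_j^*-M_j$, so \eqref{eq:common} reduces to
\eqref{eq:ode}. By \eqref{eq:mono}, $M_j(y_\beta)$ is strictly increasing in
$\beta$. It equals $M_j^*$ exactly at the value of $\beta$ for which
$y_\beta=\Pi_j(\nu^{(0)})$. The solution of \eqref{eq:ode} is therefore global
and converges monotonically to that value.

\emph{Step 2: the field for Theorem \ref{thm:last}.} Let $i>j$, and let $\nu$
range over a compact subset of $\F_j$. The observed value of $\xi$ is now
$\eta_l$, and
\[
G_{i,n}=\sum_{l<n}N_l^{1-i/2}
\Big(\big[Q(\eta_l)-E^*Q(\eta_l)\big]+E^*Q(\eta_l)+\rho\Big).
\]
We claim that this converges uniformly, together with its first derivatives
along $\F_j$.

The first part is a finite combination of convergent series with smooth
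coefficients. Next, $E^*Q(\eta_l)$ is a polynomial in $N_l^{-1/2}$ with smooth
coefficients. It is $O(N_l^{(1-j)/2})$ on $\F_j$, by \eqref{eq:drift} and
$E_\nu Q(\xi)=-E_\nu\rho$. Its lower coefficients thus vanish on $\F_j$, and
its derivatives along $\F_j$ obey the same bound.

For $\rho$, note that the derivatives of $\log f_{N,\nu}(z)$ up to order three
are $O((N+z)^3)$. This follows by differentiating \eqref{eq:fisher}, since the
hidden counts are at most $z$. The second derivatives of $\rho$ along $\F_j$
are therefore $O(N_l^{s+2}(1+|\eta_l|)^C)$, while $\rho$ itself is
$O(N_l^{-3s-2}(1+|\eta_l|)^C)$. Taylor's formula with increment $cN_l^{-2s-2}$
shows that its first derivatives are $O(N_l^{-s}(1+|\eta_l|)^C)$.

The last two parts and their derivatives are thus dominated by
$C\sum_lN_l^{1-j}(1+|\eta_l|)^C$, which is finite by Lemma
\ref{lem:fluct}(iii). This proves the claim. Consequently
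$\pr_j\nabla\ell_n=\sum_{i>j}G_{i,n}\pr_j\nabla\kappa_i$ converges locally
uniformly on $\F_j$ to a field $V$ of class $C^1$. As $\F_j$ is convex,
$\ell_n-\ell_n(\pi)$ converges to a function $\ell_\infty$ with gradient $V$.
With this field, \eqref{eq:common} is \eqref{eq:flow}.

\emph{Step 3: the iterates stay near $\F_h$.} Fix $x_0>0$ in the interval of
existence of $y$, and put $v_n=\lceil\sqrt{T_hT_{h+1}}\,\rceil=o(T)$. By
Theorem \ref{thm:plateau}(i), we can choose a compact $K$ containing the
iterates up to time $v_n$ and a neighbourhood of $y([0,x_0])$. Let $t_*$ be
the smaller of $\lceil x_0T\rceil$ and the first exit time from $K$. Apply
Theorem \ref{thm:plateau}(ii), with $h$ in place of $j$, to the starting value
$\nu^{(t-v_n)}\in K$. It shows that $\nu^{(t)}$ is within $\epsilon_n$ of the
compact set $\Pi_h(K)$, on which $\Pi_h$ is the identity. So
$\Delta_t=\|\nu^{(t)}-\Pi_h(\nu^{(t)})\|$ tends to zero uniformly for
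$v_n\le t\le t_*$. Combining this with \eqref{eq:lyap},
\begin{equation}\label{eq:sums}
\sum_{t<t_*}\Delta_t=o(T),\qquad\sum_{t<t_*}R_t^2\le CI_1,\qquad
\sum_{t<t_*}R_t\le C\sqrt{TI_1}.
\end{equation}

\emph{Step 4: the Euler scheme.} Define $r_t$ by
\[
b(\nu^{(t+1)})-b(\nu^{(t)})=T^{-1}V\big(\Pi_h(\nu^{(t)})\big)+r_t.
\]
The terms of \eqref{eq:step} with $i\le h$ are annihilated by $\pr_h$. For
Theorem \ref{thm:transition}, the estimates \eqref{eq:score1},
\eqref{eq:score2} and \eqref{eq:psistep}, with $\hk_j\to\kappa_j^*$, give
\[
I_1\|r_t\|\le\epsilon_n\big(\sqrt{I_j}\,R_t+R_t^2+I_j\big)+CI_j\Delta_t.
\]
For Theorem \ref{thm:last} and any fixed $n_0$, we have
\begin{multline*}
I_1\|r_t\|\le\epsilon_nR_t^2
+C\sum_{i>j}\big|G_{i,n}(\nu^{(t)})-G_{i,n_0}(\nu^{(t)})\big|\\
+C_{n_0}\Delta_t+\sup_{\Pi_j(K)}\big\|\pr_j\nabla\ell_{n_0}-V\big\|.
\end{multline*}
In both cases $\sum_{t<t_*}\|r_t\|\to0$ by \eqref{eq:sums}. In the second case
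we also use \eqref{eq:score3} and Step 2, letting first $n$ and then $n_0$
tend to infinity.

As a function of $b$, the field $V$ is Lipschitz on bounded sets. The discrete
Gronwall inequality gives $\max_{t\le t_*}\|b(\nu^{(t)})-b(y(t/T))\|\to0$. By
Step 3, $\|\nu^{(t)}-y(t/T)\|\to0$ uniformly for $v_n\le t\le t_*$. In
particular $\nu^{(t_*)}\in K$ for large $n$, so $t_*=\lceil x_0T\rceil$. Since
$v_n=o(T)$, both theorems follow.
\end{proof}

\end{document}
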